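# An Explicit Lower Bound beyond $2^{n/2}$ for Threshold Synthesis from Walsh Functions

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Identify the $N=2^n$ vertices of the $n$-cube with the vectors of $\mathbb F_2^n$, and let a Boolean function $\phi$ take the values $\pm1$. Every real function $y$ on the cube has a unique expansion

$$y=\sum_\xi \hat y(\xi)\chi_\xi,\qquad \chi_\xi(x)=(-1)^{\xi\cdot x}. \tag{1}$$

We call all the $\chi_\xi$ Walsh functions, including the constant and the Rademacher functions. Those with $\hat y(\xi)\ne0$ are the *terms* of $y$. We say that $y$ *realizes* $\phi$ if $\operatorname{Sgn}y=\phi$, where $\operatorname{Sgn}0=0$. It *weakly realizes* $\phi$ if

$$y\not\equiv0,\qquad \phi(x)y(x)\ge0\quad\text{for all }x. \tag{2}$$

The least number of terms in a realization is the *threshold density* of $\phi$. It is the number of inputs, counting a constant input, that one threshold element needs when its inputs may be arbitrary parities and its weights arbitrary real numbers.

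Wong and Eisenberg [1] gave iterative procedures for finding a realization, or a weak one, in a prescribed subspace $M$ that contains one. For ordinary threshold functions they also showed that failure is certified by an element of $M^\perp$. This raises the question of how many Walsh functions $M$ must contain for a given $\phi$.

Three quarters of them always suffice [2], and counting shows that almost every function needs at least $0.11N$ (see [3, 4]). For explicitly given functions much less is known. The spectral bound of Bruck [5] says that the density is at least $1/\lambda(\phi)$, where

$$\lambda(\phi)=\max_\xi|\hat\phi(\xi)|. \tag{3}$$

This gives $2^{n/2}$ for the inner product modulo 2, and by Parseval's identity it can never give more. Forster's method [6], applied to the matrix $\phi(x+x')$, returns the same quantity. To our knowledge, no function computable in polynomial time has been shown to require $2^{(1/2+c)n}$ terms for a constant $c>0$.

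We prove such a bound. Let $n$ be odd, identify the cube with the field $\mathbb F=\mathbb F_{2^n}$ by any basis, and put

$$\phi_n(x)=(-1)^{\operatorname{Tr}(x^7)},\qquad \operatorname{Tr}(x)=x+x^2+x^4+\dots+x^{2^{n-1}}. \tag{4}$$

The exponent is a cubic polynomial modulo 2 in the bits of $x$. **Every realization of $\phi_n$, and even every weak realization, has more than $c_1 2^{0.5002n}$ terms**, where $c_1>0$ is an absolute constant. Moreover, for any set of at most that many Walsh functions, the Wong–Eisenberg iteration on the complementary subspace produces a certificate of their insufficiency in $O(N^{1.08})$ corrections.

The proof rests on an inverse theorem valid for all Boolean functions. The spectral bound can be nearly attained only if $\phi$ correlates with a single Walsh function on an affine subspace of size about $\lambda(\phi)N$ or more. We then show that $\phi_n$ has no such subspace.

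## REALIZATIONS WITH FEW WALSH FUNCTIONS

An affine subspace of $\mathbb F_2^n$ will be called a *flat*. We write $\mathbf E$ for the mean over the cube and $\mathbf E_H$ for the mean over a flat $H$, and we put $(f,g)=\mathbf E fg$. Define

$$\|y\|_*=\sum_\xi|\hat y(\xi)|,\qquad \lambda_H(\phi)=\max_\xi\,|\mathbf E_H\,\phi\chi_\xi|.$$

From (1) we have, for every $y$ and every flat $H$,

$$\mathbf E_H\,\phi y\le\lambda_H(\phi)\,\|y\|_*. \tag{5}$$

If $y$ has at most $s$ terms, then $|\hat y(\xi)|\le\mathbf E|y|$ gives

$$\|y\|_*\le s\,\mathbf E|y|. \tag{6}$$

Under (2) we have $\phi y=|y|$. Then (6) and the case of (5) in which $H$ is the whole cube give the spectral bound $s\lambda(\phi)\ge1$. To improve on it, we show that near equality in (6) forces $|y|$ to be large on a flat, to which (5) can be applied again.

For a nonempty set $A\subseteq\mathbb F_2^n$, let $Q(A)$ be the number of quadruples in $A^4$ with sum zero. We need two results from additive combinatorics. Below, $c$ and $C$ denote positive absolute constants, which may change from line to line.

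(a) *The Balog–Szemerédi–Gowers theorem, with the bounds of Schoen* [7]. If $Q(A)=|A|^3/L$, there is a set $A'\subseteq A$ with $|A'|\ge c|A|/L$ and $|A'+A'|\le CL^4|A'|$.

(b) *The polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao* [8]. If $|A'+A'|\le L'|A'|$, then $A'$ is covered by at most $2L'^{12}$ translates of a subspace having at most $|A'|$ elements.

Take the translate in (b) that contains the most points of $A'$. Thus $Q(A)=|A|^3/L$ implies the existence of a flat $H$ with

$$|A\cap H|\ge cL^{-48}|H|,\qquad |H|\ge cL^{-49}|A|. \tag{7}$$

**THEOREM 1.** *There is an absolute constant $0<c_0\le\frac12$ with the following property. Let $s$ and $K$ be positive real numbers. Suppose that $y$ has at most $s$ terms, $\|y\|_*=1$, and $\mathbf E|y|\le K/s$. Then $K\ge1$, and there is a flat $H$ such that*

$$|H|\ge c_0K^{-99}N/s,\qquad \mathbf E_H|y|\ge c_0K^{-100}. \tag{8}$$

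**PROOF.** Inequality (6) gives $K\ge1$. We have $|y|\le1$ everywhere, and by the Schwarz inequality

$$\sigma:=\mathbf E y^2=\sum_\xi\hat y(\xi)^2\ge1/s.$$

The points with $|y|\le1/(2K)$ contribute at most $1/(2s)\le\sigma/2$ to $\sigma$. Every other point lies in one of the sets

$$A_t=\{x:t/2<|y(x)|\le t\},\qquad t\in\{1,\tfrac12,\tfrac14,\dots\},\quad t>1/(2K).$$

There are at most $\ell=\log_2(4K)$ of these sets. Hence one of them, say $A=A_t$, satisfies

$$\tau:=\mathbf E\,y^21_A\ge\frac{\sigma}{2\ell}.$$

For this set,

$$\tau\le t\,\mathbf E|y|\le\frac{tK}{s},\qquad \frac{N}{2\ell s}\le N\tau\le|A|\le\frac{4N\tau}{t^2}. \tag{9}$$

Put $g=y1_A$. At most $s$ of the coefficients $\hat y(\xi)$ are nonzero, so Hölder's inequality gives

$$\tau=\sum_\xi\hat y(\xi)\hat g(\xi)\le\sigma^{1/2}s^{1/4}\Big(\sum_\xi\hat g(\xi)^4\Big)^{1/4}. \tag{10}$$

On the other hand,

$$\sum_\xi\hat g(\xi)^4=N^{-3}\sum_{x_1+x_2+x_3+x_4=0}g(x_1)g(x_2)g(x_3)g(x_4)\le N^{-3}t^4Q(A). \tag{11}$$

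Since $\sigma\le2\ell\tau$, (10) and (11) imply $Q(A)\ge N^3\tau^2/(4\ell^2st^4)$. Using (9), we obtain

$$L:=\frac{|A|^3}{Q(A)}\le\frac{256\,\ell^2s\tau}{t^2}\le\frac{256\,\ell^2K}{t}\le512\,\ell^2K^2. \tag{12}$$

Let $H$ be the flat given by (7). Then

$$|H|\ge c\,\ell^{-99}K^{-98}N/s,\qquad \mathbf E_H|y|\ge\frac t2\,\frac{|A\cap H|}{|H|}\ge c\,\ell^{-96}K^{-97}.$$

Finally, $\ell^{99}\le CK$ for all $K\ge1$, which proves (8). ∎

**COROLLARY 1.** *Let $\phi$ be any Boolean function having a weak realization with at most $K/\lambda(\phi)$ terms. Then there is a flat $H$ such that*

$$|H|\ge c_0K^{-100}\lambda(\phi)N,\qquad \lambda_H(\phi)\ge c_0K^{-100}.$$

**PROOF.** Scale the weak realization $y$ so that $\|y\|_*=1$. By (5), $\mathbf E|y|\le\lambda(\phi)$. Apply Theorem 1 with $s=K/\lambda(\phi)$, and then apply (5) on the resulting flat. ∎

Flats are a real obstruction to improving the spectral bound for weak realizations. If $\phi=\pm\chi_\xi$ on a flat $H$, then $\phi1_H$ is a weak realization with $N/|H|$ terms. A quadratic polynomial modulo 2 is always affine on some subspace of dimension at least $n/2$. The corresponding Boolean function therefore has a weak realization with at most $2^{n/2}$ terms, and the degree three in (4) is the least possible for our purpose.

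## A CUBIC FUNCTION ON FLATS

Throughout this section $n$ is odd. For $x\in\mathbb F$, let $\bar x\in\mathbb F^n$ be the vector with coordinates $\bar x_i=x^{2^i}$, the indices being read modulo $n$. The map $x\mapsto\bar x$ is additive, and

$$\operatorname{Tr}(x^7)=\sum_{i\bmod n}\bar x_i\bar x_{i+1}\bar x_{i+2}.$$

Define a symmetric trilinear form on $\mathbb F^n$ by

$$T(a,b,c)=\sum_{i\bmod n}\ \sum_{(k,p,q)}a_kb_pc_q, \tag{13}$$

where $(k,p,q)$ runs through the six orderings of $(i,i+1,i+2)$. For $u,v,w\in\mathbb F$, the value $T(\bar u,\bar v,\bar w)$ lies in $\mathbb F_2$. It is the third difference of $\operatorname{Tr}(x^7)$ in the directions $u,v,w$.

Fix an $\mathbb F_2$-subspace $V\subseteq\mathbb F$ of dimension $d\le n/2$. For $u\in V$, let $R(u)$ be the rank of the bilinear form $(v,w)\mapsto T(\bar u,\bar v,\bar w)$ on $V$. We first show that $R$ cannot be small on average over a large subspace. The proof uses the following bound of Dvir, Kopparty, Saraf and Sudan [9].

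(c) If a nonzero polynomial in $m$ variables over a field has degree at most $\rho$, then its order of vanishing, averaged over $\{0,1\}^m$, is at most $\rho/2$.

**LEMMA.** *Every $\mathbb F_2$-subspace $U\subseteq V$ satisfies*

$$\dim U\le2n-4d+12+4\,\mathbf E_UR. \tag{14}$$

**PROOF.** Put $\rho=\lfloor2\mathbf E_UR\rfloor+1$, and suppose that (14) fails. Then

$$\dim U>2(n-2d+\rho+5). \tag{15}$$

In particular $d>2\rho+10$ and $n>24$. Let $\bar U$ and $\bar V$ be the $\mathbb F$-spans of $\{\bar u:u\in U\}$ and $\{\bar v:v\in V\}$. We shall find $a\in\bar U$ for which $T(a,\cdot,\cdot)$ has rank at least $\rho$ on $\bar V$, and then apply (c).

*Choice of $a$.* Let $J$ be the interval of integers

$$J=[\,d-2,\ n-d+\rho+3\,],$$

and let $\bar U_J$ consist of the $a\in\bar U$ with $a_k=0$ for all $k\in J$. We claim that none of the coordinates $a_1,\dots,a_\rho$ vanishes identically on $\bar U_J$.

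Suppose that $a_i$ does, where $1\le i\le\rho$. Then $a_i=\sum_{k\in J}\gamma_ka_k$ on all of $\bar U$, for some constants $\gamma_k\in\mathbb F$. Consequently the polynomial

$$\Lambda(X)=\sum_{k\in J}\gamma_kX^{2^{k-i}}$$

fixes each of the $|U|$ elements $w=u^{2^i}$ with $u\in U$. In particular $\Lambda\ne0$. Its monomials are of the form $X^{2^e}$ with $\alpha\le e\le\beta$, where

$$\alpha=d-2-i>0,\qquad \beta=n-d+\rho+3-i.$$

Each of these elements $w$ is a root of

$$\Lambda(\Lambda(X))-X^{2^n}. \tag{16}$$

The degree of $\Lambda(\Lambda(X))$ is a power of 4. Since $n$ is odd, (16) is not the zero polynomial. Also $2\alpha\le n\le2\beta$, because $d\le n/2$. Hence all monomials of (16) have the form $X^{2^e}$ with $2\alpha\le e\le2\beta$. Thus (16) is a polynomial of degree at most $2^{2\beta-2\alpha}$ in $X^{2^{2\alpha}}$. Squaring is injective on $\mathbb F$, so counting roots gives

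$$\dim U\le2(\beta-\alpha)=2(n-2d+\rho+5).$$

This contradicts (15) and proves the claim.

Since $|\mathbb F|>\rho$, the space $\bar U_J$ is not a union of $\rho$ proper subspaces. We may therefore fix $a\in\bar U_J$ with $a_1a_2\cdots a_\rho\ne0$.

*A triangular matrix.* Any $d$ consecutive coordinates are linearly independent on $\bar V$. Indeed, a relation among the coordinates $i,\dots,i+d-1$ would give a nonzero polynomial of degree at most $2^{d-1}$ having the $2^d$ roots $v^{2^i}$, $v\in V$. The values of $d$ consecutive coordinates may thus be prescribed freely. For $1\le i,j\le\rho$, choose $b^i,c^j\in\bar V$ with

$$b^i_{i-1}=1,\qquad b^i_i=\dots=b^i_{i+d-2}=0,$$

$$c^j_{j+1}=1,\qquad c^j_j=\dots=c^j_{j-d+2}=0.$$

Let $j\ge i$, and consider a nonzero summand $a_kb^i_pc^j_q$ of $T(a,b^i,c^j)$. We can represent $p$ and $q$ by integers satisfying

$$i+d-1-n\le p\le i-1,\qquad j+1\le q\le j-d+1+n.$$

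Then

$$2\le q-p\le2n-2d+\rho+1<2n-2.$$

The residues $k,p,q$ are consecutive in some order, so $q-p$ is within 2 of a multiple of $n$. Hence either $q-p=2$ or $|q-p-n|\le2$.

In the second case, $k$ has a representative within 2 of both $p+n$ and $q$. This representative satisfies

$$d-2\le p+n-2\le k\le q+2\le n-d+\rho+3.$$

Then $k\in J$ and $a_k=0$, which is impossible. In the first case we must have $j=i$, $p=i-1$, $q=i+1$ and $k=i$. Therefore

$$T(a,b^i,c^j)=0\quad(j>i),\qquad T(a,b^i,c^i)=a_i\ne0. \tag{17}$$

*Return to $U$.* Let $u_1,\dots,u_m$ be a basis of $U$, and consider

$$D(z_1,\dots,z_m)=\det\Big[T\Big(\sum_l z_l\bar u_l,\ b^i,\ c^j\Big)\Big]_{i,j=1}^{\rho}.$$

By (17), $D$ is a nonzero polynomial of degree $\rho$. Let $z\in\{0,1\}^m$ and $u=\sum_l z_lu_l$. The rank of a matrix does not change under extension of the field, so $T(\bar u,\cdot,\cdot)$ has rank $R(u)$ on $\bar V$. The matrix defining $D$ thus has rank at most $R(u)$ at $z$.

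After constant invertible row operations, at least $\rho-R(u)$ of its rows vanish at $z$. Hence $D$ vanishes at $z$ to order at least $\rho-R(u)$. The average order is then at least $\rho-\mathbf E_UR>\rho/2$, contrary to (c). ∎

**THEOREM 2.** *If $n$ is odd and $H$ is a flat of dimension $d\le n/2$, then*

$$\lambda_H(\phi_n)\le2\cdot2^{-(d-2n/5)/4}. \tag{18}$$

**PROOF.** Write $H=x_0+V$. Let $Z$ be the set of pairs $(u,v)\in V^2$ such that $T(\bar u,\bar v,\bar w)=0$ for all $w\in V$, and define $r$ by $|Z|=2^{2d-r}$.

Fix $\xi$, and put $f(w)=\phi_n(x_0+w)\chi_\xi(x_0+w)$ for $w\in V$. With all variables averaged over $V$, the Schwarz inequality gives

$$|\mathbf E_wf(w)|^4\le\mathbf E_{u,v}\,\mathbf E_w\,f(w)f(w+u)f(w+v)f(w+u+v).$$

The product equals $(-1)^{T(\bar u,\bar v,\bar w)}$ times a sign independent of $w$. Its mean over $w$ is therefore zero unless $(u,v)\in Z$. Hence

$$\lambda_H(\phi_n)^4\le2^{-r}. \tag{19}$$

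Now choose $(u,v)$ uniformly from $Z$. Each $u$ occurs in $2^{d-R(u)}$ pairs, so the expectation of $2^{R(u)}$ is $2^{2d}/|Z|=2^r$. By convexity, the expectation $r_0$ of $R(u)$ is at most $r$. By symmetry, $R(v)$ also has expectation $r_0$.

Given $v$, the element $u$ is uniform on a subspace of $V$ of dimension $d-R(v)$. Apply (14) to this subspace and average over $v$. We obtain

$$d-r_0\le2n-4d+12+4r_0.$$

Thus $r\ge r_0\ge d-2n/5-12/5$, and (18) follows from (19). ∎

## LOWER BOUND AND ITERATIVE PROCEDURE

The Walsh functions on $\mathbb F$ are the functions $(-1)^{\operatorname{Tr}(\xi x)}$ with $\xi\in\mathbb F$. Weil's theorem [10, Theorem 5.38] states that

$$\Big|\sum_{x\in\mathbb F}(-1)^{\operatorname{Tr}(p(x))}\Big|\le(\deg p-1)\sqrt N$$

for every polynomial $p$ over $\mathbb F$ of odd degree. Taking $p(x)=x^7+\xi x$, we find

$$\lambda(\phi_n)\le6N^{-1/2}. \tag{20}$$

We now show that a function with few terms must have the wrong sign on a definite fraction of its mass. Write $f^+=\max(f,0)$ and $f^-=\max(-f,0)$, and put

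$$\eta=\tfrac14\,2^{-n/25},\qquad c_1=\tfrac1{12}(c_0/4)^{1/100}.$$

**THEOREM 3.** *Let $n$ be odd, and let $y$ have at most $c_12^{(1/2+1/5000)n}$ terms. Then*

$$\mathbf E(\phi_ny)^-\ge\eta\,\mathbf E|y|. \tag{21}$$

**PROOF.** We may suppose that $\|y\|_*=1$. Put $\theta=\mathbf E(\phi_ny)^-$. If $\theta\ge\frac14\mathbf E|y|$, there is nothing to prove. Otherwise (5) gives

$$\mathbf E|y|=\mathbf E\phi_ny+2\theta\le\lambda(\phi_n)+\tfrac12\mathbf E|y|,$$

and so, by (20),

$$\mathbf E|y|\le12N^{-1/2}. \tag{22}$$

Set

$$K=(c_0/4)^{1/100}2^{n/5000},\qquad s=\frac{K\sqrt N}{12},\qquad \delta=c_0K^{-100}=4\cdot2^{-n/50}.$$

Then $y$ has at most $s$ terms, and (22) says that $\mathbf E|y|\le K/s$. Theorem 1 shows that $K\ge1$, whence $\delta\le\frac12$. It also supplies a flat $H$ with

$$|H|\ge\delta\sqrt N,\qquad \mathbf E_H|y|\ge\delta. \tag{23}$$

If $\dim H>n/2$, divide $H$ into parallel flats of dimension $(n-1)/2$ and keep one on which the mean of $|y|$ is largest. Since $\delta\le\frac12$, this preserves (23). We may therefore apply Theorem 2, which gives

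$$\lambda_H(\phi_n)\le2\,(\delta\,2^{n/10})^{-1/4}=\sqrt2\cdot2^{-n/50}\le\delta/2.$$

By (5) and (23),

$$\mathbf E_H(\phi_ny)^-=\tfrac12\big(\mathbf E_H|y|-\mathbf E_H\phi_ny\big)\ge\delta/4.$$

Using (23) and (22) once more, we conclude that

$$\theta\ge\frac{|H|}{N}\cdot\frac\delta4\ge\frac{\delta^2}{4\sqrt N}\ge\frac{\delta^2}{48}\,\mathbf E|y|=\tfrac13\,2^{-n/25}\,\mathbf E|y|.\qquad∎$$

**COROLLARY 2.** *For odd $n$, every weak realization of $\phi_n$ has more than $c_12^{0.5002n}$ terms. In particular, the threshold density of $\phi_n$ exceeds this number.*

**PROOF.** For a weak realization, the left side of (21) is zero and the right side is positive. ∎

For even $n$, one may use $\phi_{n-1}$ with an extra variable that it ignores. A weak realization is nonzero on at least one of the two halves of the cube determined by that variable, and restriction does not increase the number of terms. The same bound therefore holds with $c_1/2$ in place of $c_1$.

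The quantitative form (21) also shows that the iteration of [1] finds the dual certificate in a number of steps polynomial in the length of the truth table.

**COROLLARY 3.** *Let $n$ be odd, let $M$ be spanned by at most $c_12^{0.5002n}$ Walsh functions, and let $P^\perp$ be the orthogonal projection on $M^\perp$. Then the sequence*

$$f_0=P^\perp\phi_n,\qquad f_{m+1}=f_m+P^\perp[\phi_n-\operatorname{Sgn}f_m] \tag{24}$$

*reaches a function $f_m\in M^\perp$ with $\operatorname{Sgn}f_m=\phi_n$ after at most $32N^{1.08}$ corrections.*

**PROOF.** We first find $z\in M^\perp$ with

$$\eta\le\phi_nz\le1. \tag{25}$$

The projections on $M$ of all functions satisfying (25) form a compact convex set. If this set omitted zero, there would be a $y\in M$ with $(y,z)>0$ for every such $z$. Take $z=\eta\phi_n$ where $\phi_ny\ge0$, and $z=\phi_n$ elsewhere. Then $\eta\,\mathbf E(\phi_ny)^+>\mathbf E(\phi_ny)^-$, contrary to (21). Hence the required $z$ exists.

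The rest is the usual perceptron estimate, as in [1]. Put $f_{-1}=0$, so that the recursion in (24) also holds for $m=-1$, and let $e_m=\mathbf E|\phi_n-\operatorname{Sgn}f_m|$. Both $z$ and $f_m$ lie in $M^\perp$, and $(f_m,\phi_n-\operatorname{Sgn}f_m)\le0$. Therefore

$$(z,f_{m+1})\ge(z,f_m)+\eta e_m,\qquad (f_{m+1},f_{m+1})\le(f_m,f_m)+2e_m.$$

Let $S=e_{-1}+\dots+e_m$. Since $(z,z)\le1$, the Schwarz inequality gives $\eta S\le\sqrt{2S}$, so that $S\le2/\eta^2$. Each step with $\operatorname{Sgn}f_m\ne\phi_n$ has $e_m\ge1/N$. There are thus at most $2N/\eta^2=32N^{1.08}$ such steps. ∎

The function produced by (24) realizes $\phi_n$ without using any Walsh function in $M$. It is also a certificate that $M$ contains no weak realization, since a weak realization would have positive inner product with it.

## CONCLUSION

Several ideas in the proof come from work on explicit constructions. The function $\operatorname{Tr}(x^7)$, the dimension $2n/5$, and the use of linearized polynomials are due to Ben-Sasson and Kopparty [11]. They proved that, for odd $n$, this function is nonconstant on every flat of dimension $2n/5+O(1)$. A version of Theorem 2 with other constants follows from their work and the linear relation between slice rank and analytic rank of trilinear forms [12, 13]. Our direct proof borrows from [12] and [14] the passage from bias to a space of forms of low average rank, and the use of multiplicities.

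Additive structure was used to pass a different square-root barrier, for restricted isometries, by Bourgain, Dilworth, Ford, Konyagin and Kutzarova [15]. Freiman–Ruzsa statements were combined with affine extractors by Ben-Sasson and Ron-Zewi [16] and by Chattopadhyay and Liao [17]. The contribution here is that a realization close to the spectral bound supplies its own additively structured set, whatever the sizes of its weights. This yields the inverse theorem of Corollary 1 and the explicit bound of Corollary 2.

The exponent has not been optimized, and most of the loss occurs in (7). Better constants in (a) or (b) would improve it at once. It remains open to find an explicit function of threshold density $2^{(1-o(1))n}$, the order attained by almost all functions.
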